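# Error bounds for learning multiple components by a random choice of radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Lauer's general error bound for learning $C$ components whose norms satisfy an $\ell_p$ constraint, $0<p\le 2$. As in the original result, the loss has a bounded Lipschitz surrogate, the Rademacher complexity decomposes over product classes, and the complexity of a ball is controlled by a power $q\ge1$ of its radius. The proof applies the standard Rademacher bound once, to a product of balls with random radii. It needs no ordering of the components and no cover of the model class. The complexity term keeps its original constant, and the quantity $C\log C$ in the confidence term becomes $C\log 2$.

## 1 Introduction

Many learning problems ask for several components at once: a score function for each category in classification, a list of codepoints in vector quantization, a regressor for each mode in switching regression. When the $C$ components range over independent classes, the Rademacher complexity [BM02] of the problem is bounded by a sum of $C$ component complexities [KMS14, BDL08, Lau17]. The resulting error bounds are linear in $C$.

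Lauer [Lau18, Theorem 2] showed that such a decomposition gives a growth rate of $O(\sqrt{C\log C})$ when the norms of the components satisfy a joint $\ell_p$ constraint with $p\le2$. His proof sorts the components by norm and shows that the $k$th norm is at most of order $k^{-1/p}$. It then embeds the model class in a union of $C!$ products of balls, takes a union bound over these products, and compares the series $\sum_k k^{-1/2}$ with an integral.

We replace these steps with one observation. The vector of the $q$th powers of the norms of a model lies in a simplex $\Delta$, and *a uniform point of $2\Delta$ dominates any given point of $\Delta$ with probability at least $2^{-C}$*. A random product of balls therefore contains any given model with probability at least $2^{-C}$, and it is enough to control this one product with failure probability $2^{-C}\delta$. This proves the theorem under its original assumptions and removes the factor $\sqrt{\log C}$.

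Two other approaches give bounds in $O(\sqrt C)$, but they use more information about the loss. In [Lau20], the union over permutations is avoided by assuming that the loss is invariant under permutations of the components. The sorting argument and the series estimate remain. In [LDBK15, Mau16], Gaussian comparison or vector contraction is applied to losses that are Lipschitz in a vector of scores. Neither property is assumed in the general theorem.

The two ideas that we combine come from other contexts. Placing a small copy of a simplex inside a larger one and comparing volumes is the device used by Blum and Kalai [BK99] to analyze universal portfolios. Averaging failure probabilities over a continuous parameter is familiar from PAC-Bayesian theory, and our last step is an instance of the constant-volume case of the "Occam's hammer" of Blanchard and Fleuret [BF06, Proposition 2]. Both steps are proved directly below.

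**Paper organization.** Section 2 recalls the framework and its three examples. Section 3 proves the general bound and then specializes it to each example. Section 4 concludes.

**Notation.** We write $[C]=\{1,\dots,C\}$. The closed ball of radius $\rho$ centered at the origin of the Hilbert space $\mathcal H$ is $B_\rho$. Inequalities between vectors are coordinatewise.

## 2 General setting

We use the framework of [Lau18]. A model is a tuple $g=(g_k)_{k\in[C]}\in\mathcal H^C$ with $C\ge2$. The data $Z_1,\dots,Z_n$ are independent copies of a random variable $Z\in\mathcal Z$. For $\Lambda>0$ and $p>0$, the model class is

$$
\mathcal G=\Big\{g\in\mathcal H^C:\ \sum_{k=1}^C\|g_k\|^p\le\Lambda^p\Big\}. \tag{1}
$$

The loss $\ell$ is controlled by a mapping $f:\mathcal Z\times\mathcal H^C\to\mathbb R$ and an $L_\phi$-Lipschitz function $\phi:\mathbb R\to\mathbb R$, in the sense that

$$
\ell(z,g)\le\phi(f(z,g))\quad\text{and}\quad \phi(f(z,g))\in[0,1]\qquad\text{for all } z\in\mathcal Z,\ g\in\mathcal G. \tag{2}
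$$

The range condition is implicit in Theorem 2 of [Lau18], whose proof applies a bound for $[0,1]$-valued functions to $\phi\circ f$. The risk and its empirical surrogate are

$$
L(g)=\mathbb E\,\ell(Z,g),\qquad \hat L_n(g)=\frac1n\sum_{i=1}^n\phi(f(Z_i,g)).
$$

A set of models $\mathcal A\subset\mathcal H^C$ induces the class $\mathcal F_{\mathcal A}=\{f(\cdot,g):g\in\mathcal A\}$. Similarly, given a mapping $\psi:\mathcal Z\times\mathcal H\to\mathbb R$, a set of components $A\subset\mathcal H$ induces $\Psi_A=\{\psi(\cdot,h):h\in A\}$. As usual, the suprema and failure events associated with a fixed class are taken to be measurable.

### 2.1 Margin multi-category classification

Here $z=(x,y)\in\mathcal X\times[C]$, and $\ell$ is the zero-one loss of the classifier that selects the largest score $g_k(x)$. For a margin $\gamma>0$, condition (2) holds with

$$
f(z,g)=\min\Big\{\gamma,\max\big\{0,\ g_y(x)-\max_{k\ne y}g_k(x)\big\}\Big\},\qquad \phi(u)=\min\{1,\max\{0,1-u/\gamma\}\},
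$$

and $L_\phi=1/\gamma$.

### 2.2 Vector quantization / clustering

Here $\mathcal Z=B_{\Lambda_x}$, the function $\phi$ is the identity, and $f(x,g)=\ell(x,g)=\min_k\|x-g_k\|^2$. On $\mathcal G$, this loss is at most $(\Lambda_x+\Lambda)^2$, so (2) holds after rescaling.

### 2.3 Switching regression

Here $z=(x,y)\in\mathcal X\times[-\frac12,\frac12]$, the function $\phi$ is the identity, and $f(z,g)=\ell(z,g)=\min_k\big(y-\tau(g_k(x))\big)^2$, where $\tau$ clips its argument to $[-\frac12,\frac12]$.

## 3 Error bounds

We first recall the measure of complexity and the textbook bound that goes with it.

**Definition 1 (Rademacher complexity).** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. For a class $\mathcal F$ of real functions on $\mathcal Z$,

$$
\mathcal R_n(\mathcal F)=\mathbb E\sup_{u\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_iu(Z_i).
$$

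**Theorem 1 (After Theorem 3.1 and Lemma 4.2 in [MRT12]).** *Assume (2), and fix a nonempty set $\mathcal A\subset\mathcal G$ and $\beta\in(0,1)$. With probability at least $1-\beta$,*

$$
\forall g\in\mathcal A,\qquad L(g)<\hat L_n(g)+2L_\phi\mathcal R_n(\mathcal F_{\mathcal A})+\sqrt{\frac{\log\frac1\beta}{2n}}.
$$

The usual proof gives the strict inequality stated here. Indeed, $D=\sup_{g\in\mathcal A}\big(\mathbb E\hat L_n(g)-\hat L_n(g)\big)$ satisfies $\mathbb ED\le2L_\phi\mathcal R_n(\mathcal F_{\mathcal A})$ by symmetrization and contraction, and $\mathbb P(D\ge\mathbb ED+t)\le e^{-2nt^2}$ for $t>0$ by McDiarmid's inequality.

We now come to the main result. Since $\log2\le\log C$, it contains Theorem 2 of [Lau18].

**Theorem 2.** *Let $\mathcal G$ be as in (1) with $p\in(0,2]$, and assume (2). Suppose that there are $c>0$, $q\ge1$, $R(n)\ge 0$ and a mapping $\psi$ such that, for all nonempty $A_1,\dots,A_C\subset\mathcal H$,*

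$$
\mathcal R_n(\mathcal F_{A_1\times\dots\times A_C})\le c\sum_{k=1}^C\mathcal R_n(\Psi_{A_k}), \tag{3}
$$

*and, for all $\rho\in[0,\Lambda]$,*

$$
\mathcal R_n(\Psi_{B_\rho})\le\rho^qR(n). \tag{4}
$$

*Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\forall g\in\mathcal G,\qquad L(g)<\hat L_n(g)+4cL_\phi\Lambda^q\sqrt C\,R(n)+\sqrt{\frac{C\log2+\log\frac1\delta}{2n}}. \tag{5}
$$

**Proof.** Set $S=\Lambda^q\sqrt C$ and $\Delta=\{r\in[0,\infty)^C:\sum_kr_k\le S\}$. For every $g\in\mathcal G$, the vector $a(g)=(\|g_k\|^q)_{k\in[C]}$ belongs to $\Delta$. Indeed, the numbers $u_k=\|g_k\|/\Lambda$ lie in $[0,1]$, so the Cauchy–Schwarz inequality gives

$$
\sum_ku_k^q\le\sum_ku_k\le\Big(C\sum_ku_k^2\Big)^{1/2}\le\Big(C\sum_ku_k^p\Big)^{1/2}\le\sqrt C.
$$

Call a model *bad* if it violates the inequality in (5). For $r\in2\Delta$, let $\mathcal G(r)=\{g\in\mathcal G:a(g)\le r\}$. This set lies in the product of the balls of radii $\min\{\Lambda,r_k^{1/q}\}$, so (3) and (4) give

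$$
\mathcal R_n(\mathcal F_{\mathcal G(r)})\le cR(n)\sum_kr_k\le2cSR(n).
$$

By Theorem 1 with $\beta=2^{-C}\delta$, the set $\mathcal G(r)$ contains a bad model with probability at most $2^{-C}\delta$.

Now draw $r$ uniformly from $2\Delta$, independently of the data. If the data admit a bad model $g\in\mathcal G$, then $\mathcal G(r)$ contains $g$ whenever $r\in a(g)+\Delta$. This translate of $\Delta$ lies in $2\Delta$ and fills a fraction $2^{-C}$ of its volume. Hence, by Fubini's theorem,¹

$$
2^{-C}\,\mathbb P\big(\mathcal G\text{ contains a bad model}\big)\ \le\ \mathbb P\big(\mathcal G(r)\text{ contains a bad model}\big)\ \le\ 2^{-C}\delta. \qquad\blacksquare
$$

> ¹ No joint measurability assumption is needed. Let $E_r$ be the event that $\mathcal G(r)$ contains a bad model. It can be replaced by the union of the events $E_s$ over rational vectors $0\le s\le r$. This union is jointly measurable in $r$ and the data, is contained in $E_r$, and occurs whenever $g$ is bad and $r$ is interior to $a(g)+\Delta$.

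The proof uses $S$ only as an upper bound on $\sum_k\|g_k\|^q$ over $\mathcal G$. By Hölder's inequality, (5) therefore holds for every $p>0$ with $\sqrt C$ replaced by $C^{\max\{0,\,1-q/p\}}$ in the complexity term. For $p=1$, this factor is $1$, compared with $1+\log C$ in [Lau18]. Also, if the range in (2) is $[0,M]$, applying the theorem to $\ell/M$ and $\phi/M$ multiplies the last term of (5) by $M$.

The following subsections check (3) and (4) for the three examples, along the lines of [Lau18]. They illustrate the theorem and are not meant to improve on the specialized bounds of [LDBK15, Mau16, Lau20], whose confidence terms do not depend on $C$. We use three standard facts.

- If $\mathcal H$ is a reproducing kernel Hilbert space (RKHS) with kernel $K$ and $\Lambda_x=\sup_x\sqrt{K(x,x)}<\infty$, then $\mathcal R_n(B_\rho)\le\rho\Lambda_x/\sqrt n$ [BM02, Lemma 22].
- The class of pointwise maxima $\max_k u_k$, with $u_k\in\mathcal U_k$, has complexity at most $\sum_k\mathcal R_n(\mathcal U_k)$ [MRT12, Lemma 8.1]. By a change of sign, the same holds for minima.
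- Composing a class with a $\lambda$-Lipschitz real function, which may depend on the data point, multiplies its complexity by at most $\lambda$ [MZ03].

Throughout, $p\in(0,2]$, $\delta\in(0,1)$ and $\varepsilon=\sqrt{(C\log2+\log\frac1\delta)/(2n)}$.

### 3.1 Multi-category classification

Let $\mathcal H$ be an RKHS as above and $\psi(z,h)=h(x)$. Then (4) holds with $q=1$ and $R(n)=\Lambda_x/\sqrt n$. Following [KMS14], write

$$
f(z,g)=\max\Big\{0,\ \sum_k\mathbf 1_{y=k}\,g_k(x)-\max_k\big(g_k(x)-\gamma\mathbf 1_{y=k}\big)\Big\}.
$$

Over a product class, the sum and the inner maximum each have complexity at most $\sum_k\mathcal R_n(\Psi_{A_k})$, so (3) holds with $c=2$. In [Lau18], this decomposition is quoted with $c=1$. Any valid constant carries over to the bound.

**Corollary 1.** *In the setting of Section 2.1, let $\mathcal H$ be an RKHS with $\Lambda_x<\infty$, and let $c$ satisfy (3) for $\psi(z,h)=h(x)$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

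$$
L(g)<\hat L_n(g)+\frac{4c\Lambda\Lambda_x}{\gamma}\sqrt{\frac Cn}+\varepsilon.
$$

### 3.2 Clustering

As in [BDL08], write $f(x,g)=\|x\|^2+\min_k\psi(x,g_k)$ with $\psi(x,h)=\|h\|^2-2\langle x,h\rangle$. The term $\|x\|^2$ does not affect the complexity, so (3) holds with $c=1$. For $\rho\le\Lambda$,

$$
\mathcal R_n(\Psi_{B_\rho})\le\frac{\rho^2}{n}\,\mathbb E\Big|\sum_i\sigma_i\Big|+\frac{2\rho}{n}\,\mathbb E\Big\|\sum_i\sigma_iZ_i\Big\|\le\rho\,\frac{\Lambda+2\Lambda_x}{\sqrt n},
$$

which is (4) with $q=1$.

**Corollary 2.** *In the setting of Section 2.2, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
L(g)<\hat L_n(g)+4\Lambda(\Lambda+2\Lambda_x)\sqrt{\frac Cn}+(\Lambda_x+\Lambda)^2\varepsilon.
$$

The factor in front of $\varepsilon$ accounts for the range of the loss. It is absent from Theorem 4 of [Lau18], and can be omitted here when the loss is at most $1$ on $\mathcal G$.

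### 3.3 Switching regression

For $|y|\le\frac12$, the function $t\mapsto(y-\tau(t))^2$ is $2$-Lipschitz. Thus (3) holds with $c=2$ and $\psi(z,h)=h(x)$, as in [Lau17]. For an RKHS, (4) holds as in Section 3.1.

**Corollary 3.** *In the setting of Section 2.3, let $\mathcal H$ be an RKHS with $\Lambda_x<\infty$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
L(g)<\hat L_n(g)+8\Lambda\Lambda_x\sqrt{\frac Cn}+\varepsilon.
$$

## 4 Conclusions

The general bound of [Lau18] follows from the standard Rademacher bound and the fact that doubling a simplex in $\mathbb R^C$ multiplies its volume by $2^C$. The doubling accounts for both the constant $4$ in the complexity term and the quantity $C\log2$ in the confidence term. Under the assumptions of Theorem 2, a radical dependence on $C$ thus holds without a logarithmic factor and without any symmetry of the loss.
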